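\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\DG}{\mathcal D\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Rate of SMACOF and Its Sharp Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Leeuw (2024) computes the rate of convergence of SMACOF, rotated to principal components, for starts near a nondegenerate solution with positive distances and distinct singular values. We find the rate of the unrotated algorithm without these assumptions. For all data and every start, either the iteration stops or the ratio of successive errors tends to a positive eigenvalue of an explicit operator. This holds even if points collide in the limit, where the Guttman transform is discontinuous. For all positive data and almost every start with a noncollinear limit, the rate is the largest eigenvalue left after one unit eigenvalue is discarded for each dimension of the set of fixed points. At a solution of rank $p\ge2$ that is isolated up to rotation this number is at least $p/(p+2)$, and the bound is best possible for every $p$. We also treat rotation to principal components with tied singular values, where it can slow the algorithm down.
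\end{abstract}

\tableofcontents

\section{Introduction}

Metric multidimensional scaling looks for a \emph{configuration} $X\in\mathbb R^{n\times p}$ with a small value of the \emph{stress} (Kruskal (1964))
\[
\sigma(X)=\frac12\sum_{i<j}w_{ij}\bigl(\delta_{ij}-d_{ij}(X)\bigr)^2 .
\]
Here $d_{ij}(X)=|x_i-x_j|$ is the Euclidean distance between two rows of $X$. The \emph{data} are weights $w_{ij}\ge0$ and dissimilarities $\delta_{ij}\ge0$. As usual, the graph of positive weights is connected. We call the data \emph{positive} if $w_{ij}\delta_{ij}>0$ for all $i<j$.

The standard method for this problem is SMACOF, which iterates the Guttman transform $\Gamma$. De Leeuw (2024), repairing an argument of De Leeuw (1988), considers a fixed point of $\Gamma$ with no zero distances and distinct singular values, at which all eigenvalues of the derivative of $\Gamma$, apart from those due to rotation, are less than one. He shows that iterates started nearby converge once they are rotated to principal components, and that the root convergence factor is the largest of these eigenvalues.

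We improve this theorem in four ways.
\begin{enumerate}
\item Every SMACOF sequence, for any data, has an exact rate. Unless the sequence stops, the rate is a positive eigenvalue, also when the limit has zero distances (Theorem \ref{t:every}).
\item For all positive data, degenerate or not, and almost every start with a noncollinear limit, we identify which eigenvalue it is (Theorem \ref{t:ae}).
\item At a solution of rank $p\ge2$ that is isolated up to rotation, that eigenvalue is at least $p/(p+2)$. Every number strictly between $p/(p+2)$ and one occurs (Theorem \ref{t:bound}).
\item For positive data and a noncollinear limit without zero distances, linear convergence of SMACOF implies convergence of the rotated iterates, whatever the singular values (Theorem \ref{t:mod}). With ties the two rates can differ.
\end{enumerate}
Related work is discussed in the sections where it is relevant.

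\section{Notation}

Let $e_i$ be the unit vectors of $\mathbb R^n$, let $A_{ij}=(e_i-e_j)(e_i-e_j)'$, and let $V=\sum_{i<j}w_{ij}A_{ij}$. Translations play no role, so we work in the space $\cH$ of column-centered configurations. It has dimension $m=(n-1)p$. We give it the inner product $\ip XY=\tr X'VY$, with norm $\eta$. Adjoints and orthogonality in $\cH$ refer to this inner product.

The index $\alpha$ runs over the pairs $i<j$ with $w_{ij}\delta_{ij}>0$. Define linear maps $L_\alpha:\cH\to\mathbb R^p$ by $L_\alpha X=w_{ij}\delta_{ij}(x_i-x_j)$. Then
\[
\sigma(X)=\sigma(0)-\rho(X)+\tfrac12\eta^2(X),\qquad \rho(X)=\sum_\alpha|L_\alpha X|.
\]
Put $u_\alpha(X)=L_\alpha X/|L_\alpha X|$ if $L_\alpha X\neq0$, and $u_\alpha(X)=0$ otherwise. We call $X$ \emph{separated} if $L_\alpha X\ne0$ for all $\alpha$, and \emph{collinear} if its rank is at most one.

The letters $c$ and $C$ denote positive constants that may change from line to line. For the basic properties of semialgebraic sets we refer to Bochnak, Coste, and Roy (1998).

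\section{SMACOF}

Let $B(X)$ be the sum of the matrices $w_{ij}\delta_{ij}A_{ij}/d_{ij}(X)$ over the pairs with $d_{ij}(X)>0$. The algorithm of Guttman (1968) and De Leeuw (1977) is
\[
X^{(k+1)}=\Gamma(X^{(k)}),\qquad \Gamma(X)=V^+B(X)X=\sum_\alpha L_\alpha^*u_\alpha(X).
\]
The map $\Gamma$ is bounded and semialgebraic, and $\Gamma(tX)=\Gamma(X)$ for $t>0$. By Cauchy--Schwarz $\rho(Z)\ge\ip{\Gamma(Y)}Z$, with equality at $Z=Y$. This gives the majorization and descent inequalities
\begin{align}
\sigma(Z)&\le\sigma(Y)+\ip{Y-\Gamma(Y)}{Z-Y}+\tfrac12\eta^2(Z-Y),\label{e:maj}\\
\sigma(\Gamma(Y))&\le\sigma(Y)-\tfrac12\eta^2(\Gamma(Y)-Y).\label{e:desc}
\end{align}
Near a separated $X$ the map $\Gamma$ is analytic, the gradient of stress is $X-\Gamma(X)$, and
\begin{equation}\label{e:der}
\DG(X)=\sum_\alpha\frac{L_\alpha^*\bigl(I-u_\alpha(X)u_\alpha(X)'\bigr)L_\alpha}{|L_\alpha X|}.
\end{equation}
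This operator is self-adjoint and positive semidefinite, and it annihilates $X$.

Now let $X$ be a separated fixed point. Its \emph{rotations} $XK$, with $K$ orthogonal, are also fixed points. Hence $\DG(X)$ is the identity on $\cR(X)=\{XA:A'=-A\}$. We call $X$ \emph{nondegenerate} if all eigenvalues on $\cR(X)^\perp$ are less than one.

The set of all fixed points is semialgebraic. Let $\nu(X)$ be its local dimension at $X$. Counting eigenvalues with multiplicity, define
\[
\kappa(X)=\text{the $(\nu(X)+1)$-th largest eigenvalue of }\DG(X).
\]
We say that $X$ is \emph{isolated up to rotation} if all fixed points near $X$ are rotations of $X$. Then $\nu(X)=\dim\cR(X)$, which is $\frac12p(p-1)$ if $X$ has rank $p$. Nondegenerate fixed points are of this kind, by Lemma \ref{l:fix} below. For them $\kappa(X)$ is the rate in De Leeuw (2024).

\section{Global Convergence of SMACOF}

De Leeuw (1977) proved that the steps of SMACOF tend to zero. Convergence of the whole sequence follows from the method of {\L}ojasiewicz, see Kurdyka (1998) and Absil, Mahony, and Andrews (2005). Le Thi, Huynh, and Pham Dinh (2018) apply this method to the difference-of-convex algorithm, which includes SMACOF, and obtain upper bounds on the error. Ram and Sabach (2024) prove convergence of an inertial method for stress. So the first lemma is known. We include the short proof.

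\begin{lemma}\label{l:conv}
Every SMACOF sequence converges.
\end{lemma}

\begin{proof}
Fix a ball containing the start and the range of $\Gamma$, fix a number $\sigma_*$, and put $f=\sigma-\sigma_*$. We claim that for some $0<\theta<1$
\[
\eta(Y-\Gamma(Y))\ge cf(Y)^\theta
\]
whenever $Y$ is in the ball and $f(Y)>0$ is small. We may assume that $f$ takes all small positive values in the ball. Let $h(s)$ be the infimum of the left side over the points of the ball with $f(Y)=s$. Choose a semialgebraic curve $Y(s)$ of such points at which the left side is at most $h(s)+s$. The curve is bounded, so its Puiseux expansion gives $\eta(\dot Y(s))\le Cs^{-\theta}$ with $0<\theta<1$. Applying \eqref{e:maj} along the curve, on both sides of $s$, gives $\ip{Y(s)-\Gamma(Y(s))}{\dot Y(s)}=1$. Thus $h(s)+s\ge cs^\theta$, and the claim follows.

The claim, \eqref{e:desc}, and the concavity of $s^{1-\theta}$ show that
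\begin{equation}\label{e:len}
c\,\eta(\Gamma(Y)-Y)\le f(Y)^{1-\theta}-f(\Gamma(Y))^{1-\theta}
\end{equation}
if $f(Y)$ is small and $f(\Gamma(Y))\ge0$. With $\sigma_*=\lim\sigma(X^{(k)})$ we see that the step lengths are summable.
\end{proof}

The limit need not be separated. It need not even be a fixed point of $\Gamma$, as Section \ref{s:coll} shows. The next lemma says that colliding points do approach each other from a definite direction.

\begin{lemma}\label{l:dir}
For every $\alpha$ the vectors $u_\alpha^k=u_\alpha(X^{(k)})$ converge.
\end{lemma}

\begin{proof}
Suppose the set $\mathcal I$ of indices for which they do not converge is nonempty. Since $X^{(k+1)}=\sum L_\alpha^*u_\alpha^k$ converges, $Z_k=\sum_{\mathcal I}L_\alpha^*u_\alpha^k$ has a limit $Z$. The function $\rho_{\mathcal I}(Y)=\sum_{\mathcal I}|L_\alpha Y|$ is a norm on the orthogonal complement of $\bigcap_{\mathcal I}\ker L_\alpha$. By the definition of $\mathcal I$ we have $\rho_{\mathcal I}(X^{(k)})>0$ infinitely often. For those $k$, project $X^{(k)}$ on this complement and normalize it. This gives $Y_k$ with $\ip{Z_k}{Y_k}=\rho_{\mathcal I}(Y_k)=1$.

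An accumulation point $Y$ of the $Y_k$ satisfies $\ip ZY=\rho_{\mathcal I}(Y)=1$. Therefore, along the \emph{whole} sequence,
\[
\sum_{\mathcal I}\bigl(|L_\alpha Y|-(u_\alpha^k)'L_\alpha Y\bigr)=1-\ip{Z_k}Y\to0 .
\]
All terms are nonnegative, and $L_\alpha Y\neq0$ for some $\alpha\in\mathcal I$. For that index $u_\alpha^k\to u_\alpha(Y)$, a contradiction.
\end{proof}

\section{Local Convergence of SMACOF}

De Leeuw (2024) obtains his rate from Ostrowski's theorem, which needs a differentiable map with spectral radius less than one. More precise asymptotics are known for smooth problems. Choi and Hung (2024) find the exact rate and direction of analytic gradient flows. B\'egout, Bolte, Mariotti, and Silva (2026) show that gradient descent with small steps on a generic smooth function aligns, from almost every start, with the slowest eigenvector. These results do not cover our problem. The derivative \eqref{e:der} can blow up along the sequence, and we make no genericity assumption on the data.

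\subsection{Every Start}

Fix a SMACOF sequence with limit $X$, and write
\[
E_k=X^{(k)}-X,\qquad \eps_k=\eta(E_k),\qquad u_\alpha=\lim u_\alpha^k .
\]
If $u_\alpha=0$, then $u_\alpha^k=0$ for large $k$. In this subsection we delete these indices. For the others $|u_\alpha^k|=|u_\alpha|=1$ for large $k$, and we put $M_\alpha=(I-u_\alpha u_\alpha')L_\alpha$. Call $\alpha$ \emph{colliding} if $L_\alpha X=0$. Let $Q$ be the orthogonal projector on
\[
\mathcal T=\{Y\in\cH:M_\alpha Y=0\text{ for all colliding }\alpha\},
\]
and define
\[
J=Q\Bigl(\sum_{L_\alpha X\ne0}\frac{M_\alpha^*M_\alpha}{|L_\alpha X|}\Bigr)Q .
\]
Thus the infinite terms of \eqref{e:der} have become constraints. If $X$ is separated, then $J=\DG(X)$.

\begin{theorem}\label{t:every}
For all data, all $p$, and every start, exactly one of the following holds.
\begin{enumerate}
\item \textbf{(Finite)} $X^{(k)}=X$ for all large $k$. We then put $\lambda=0$.
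\item \textbf{(Linear)} $J$ has an eigenvalue $0<\lambda<1$, with an eigenvector $Y\ne0$, such that
\[
X^{(k)}=X+\lambda^kY+o(\lambda^k).
\]
\item \textbf{(Sublinear)} $J$ has the eigenvalue $\lambda=1$, the ratio $\eps_{k+1}/\eps_k$ tends to one, and $\eps_k\ge c/k$.
\end{enumerate}
\end{theorem}

We call $\lambda$ the \emph{rate} of the sequence. In the linear case the ratio and root factors, of the errors as well as of the steps, converge to $\lambda$ in every norm. The theorem also shows that a sequence that does not stop is never superlinear, and that an error of order $o(1/k)$ is automatically geometric.

The proof uses the boundedness of scaled projections, see Stewart (1989) and Todd (1990). We need a version with vector blocks.

\begin{lemma}\label{l:scaled}
For any finite family of linear maps $M_\alpha:\cH\to\mathbb R^p$ there is a $C$ with the following property. If $Z\in\cH$ and $z_\alpha=t_\alpha M_\alpha Z$ with arbitrary $t_\alpha\ge0$, then $\max|z_\alpha|\le C\eta(\sum M_\alpha^*z_\alpha)$.
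\end{lemma}

\begin{proof}
Put $S=\sum M_\alpha^*z_\alpha$. We may assume that $Z$ is nonzero and orthogonal to $\bigcap\ker M_\alpha$. If $\beta$ maximizes $|M_\beta Z|$, then $\eta(Z)\le C|M_\beta Z|$, and
\[
|z_\beta||M_\beta Z|\le\sum t_\alpha|M_\alpha Z|^2=\ip SZ\le C\eta(S)|M_\beta Z| .
\]
So $|z_\beta|\le C\eta(S)$, and hence $\eta(S-M_\beta^*z_\beta)\le C\eta(S)$. Remove $\beta$ and use induction on the size of the family.
\end{proof}

Although $\Gamma$ may be discontinuous at $X$, we can now linearize it along the sequence.

\begin{lemma}\label{l:lin}
We have $E_{k+1}=JE_k+O(\eps_k^2)$. The component of $E_k$ in $\ker J$ is $O(\eps_k^2)$.
\end{lemma}

\begin{proof}
Take $k$ large. Put $\omega_k=\max|u_\alpha^k-u_\alpha|$ and
\[
z_\alpha^k=(I-u_\alpha u_\alpha')u_\alpha^k=\frac{M_\alpha X^{(k)}}{|L_\alpha X^{(k)}|}=\frac{M_\alpha E_k}{|L_\alpha X^{(k)}|}.
\]
The last equality holds because $M_\alpha X=0$ for all $\alpha$. For unit vectors we have the identity $u_\alpha^k-u_\alpha=z_\alpha^k-\frac12|u_\alpha^k-u_\alpha|^2u_\alpha$. Since $X=\sum L_\alpha^*u_\alpha$, it gives $E_{k+1}=\sum M_\alpha^*z_\alpha^k+O(\omega_k^2)$. By Lemma \ref{l:scaled}, $\omega_k\le C\eps_{k+1}+C\omega_k^2$. By Lemma \ref{l:dir}, $\omega_k\to0$. Therefore
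\begin{equation}\label{e:z}
z_\alpha^k=O(\eps_{k+1}),\qquad E_{k+1}=\sum_\alpha M_\alpha^*z_\alpha^k+O(\eps_{k+1}^2).
\end{equation}
For colliding $\alpha$ we get $M_\alpha E_k=|L_\alpha E_k|z_\alpha^k=O(\eps_k\eps_{k+1})$, and so
\begin{equation}\label{e:normal}
(I-Q)E_k=O(\eps_k\eps_{k+1}).
\end{equation}
For colliding $\alpha$ we also have $QM_\alpha^*=0$. For the other indices $z_\alpha^k=M_\alpha E_k/|L_\alpha X|+O(\eps_k^2)$. Applying $Q$ to \eqref{e:z} and using \eqref{e:normal}, we find
\[
QE_{k+1}=JE_k+O(\eps_k^2+\eps_{k+1}^2).
\]
By \eqref{e:normal} at $k+1$, the remaining part $(I-Q)E_{k+1}$ is $o(\eps_{k+1})$. Hence $\eps_{k+1}=O(\eps_k)$. All the remainders are then $O(\eps_k^2)$, which proves the first statement.

The kernel of $J$ is the orthogonal sum of $\mathcal T^\perp$ and $\bigcap_\alpha\ker M_\alpha$. The component of $E_k$ in the first space is $O(\eps_k^2)$ by \eqref{e:normal}. The component in the second is $O(\eps_k^2)$ by \eqref{e:z} at $k-1$.
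\end{proof}

\begin{proof}[Proof of Theorem \ref{t:every}]
If some $E_k$ is zero, then stress has reached its limit and the sequence stops, by \eqref{e:desc}. So assume that all $E_k$ are nonzero.

We first use the argument behind the Poincar\'e--Perron theorem, see Pituk (2002). Let $\mu<\mu'$ be consecutive eigenvalues of $J$. Let $a_k$ and $b_k$ be the norms of the components of $E_k$ for the eigenvalues $\ge\mu'$ and $\le\mu$, respectively. By Lemma \ref{l:lin},
\[
a_{k+1}\ge\mu'a_k-o(\eps_k),\qquad b_{k+1}\le\mu b_k+o(\eps_k).
\]
If $a_k$ is not $o(\eps_k)$, then for some $K>0$ we have $b_k/a_k\le K$ infinitely often. Whenever this bound holds, $b_{k+1}/a_{k+1}\le(\mu/\mu')b_k/a_k+o(1)$. So the bound eventually persists, and $b_k/a_k\to0$. Thus at each gap in the spectrum either $a_k$ or $b_k$ is $o(\eps_k)$.

Let $\lambda$ be the smallest eigenvalue for which the component above $\lambda$ is $o(\eps_k)$, and let $P$ be the projector on its eigenspace. Then $E_k=PE_k+o(\eps_k)$, and so $\eps_{k+1}/\eps_k\to\lambda$. We have $\lambda\le1$ because $\eps_k\to0$, and $\lambda>0$ by the second part of Lemma \ref{l:lin}.

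If $\lambda<1$, then $\sum\eps_k<\infty$. The vectors $Y_k=\lambda^{-k}PE_k$ are nonzero for large $k$ and satisfy $\eta(Y_{k+1}-Y_k)\le C\eps_k\eta(Y_k)$. They therefore converge to some $Y\ne0$. If $\lambda=1$, then $y_k=\eta(PE_k)$ satisfies $y_{k+1}\ge y_k-Cy_k^2$. So $1/y_k$ eventually increases by at most a constant in each step, and $\eps_k\ge c/k$.
\end{proof}

\subsection{Almost Every Start}

Special starts can select a small eigenvalue, see Section \ref{s:tri}. We now show that they form a null set.

\begin{theorem}\label{t:ae}
Let $n\ge3$ and $p\ge2$, and let the data be positive. For all starts outside a set of Lebesgue measure zero, the limit $X$ and the rate $\lambda$ have the following properties.
\begin{enumerate}
\item If $X$ is not collinear, then $X$ is separated.
\item If $X$ is separated, then no eigenvalue of $\DG(X)$ exceeds one, and $\lambda=\kappa(X)$.
\end{enumerate}
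\end{theorem}

De Leeuw (1984) showed that local minimizers are separated, but $X$ is not assumed to be a minimizer here. The exclusion of eigenvalues above one follows the stable manifold argument that Lee et al.\ (2019) and Khamaru and Wainwright (2018) use for smooth functions. The main point is the equality $\lambda=\kappa(X)$. The next two lemmas give the two inequalities, and both hold for arbitrary data.

\begin{lemma}\label{l:fix}
Let $X$ be a separated fixed point, and let $s$ be the multiplicity of the eigenvalue one of $\DG(X)$. Then $\nu(X)\le s$. If $\nu(X)=s$, then the fixed points near $X$ form a manifold of dimension $s$, and every SMACOF sequence with limit $X$ has $\lambda<1$.
\end{lemma}

\begin{proof}
Let $P$ project on the unit eigenspace. By the implicit function theorem, the solutions of $(I-P)(Y-\Gamma(Y))=0$ near $X$ form a connected analytic manifold $\cM$ of dimension $s$, tangent to that eigenspace. It contains all nearby fixed points, so $\nu(X)\le s$.

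If equality holds, then $Y-\Gamma(Y)$ vanishes on an open subset of $\cM$, and by analyticity on all of $\cM$. Stress is then constant on $\cM$. Its Hessian $I-\DG(X)$ is invertible on the normal space. So near $X$
\[
|\sigma(Y)-\sigma(X)|\le C\dist(Y,\cM)^2\le C\eta^2(Y-\Gamma(Y)).
\]
By \eqref{e:desc}, $\sigma(X^{(k)})-\sigma(X)$ decays geometrically, and so do the steps.
\end{proof}

The second lemma is proved by the Lyapunov--Perron method.

\begin{lemma}\label{l:thin}
Let $Z$ be a separated fixed point. Suppose that $\gamma>0$ is not an eigenvalue of $\DG(Z)$, and that $q$ eigenvalues are larger than $\gamma$. Let $U$ be a sufficiently small open ball around $Z$, and let $F\subset U$ be a semialgebraic set of fixed points with $\dim F<q$. Let $G$ be the set of $Y\in U$ whose iterates stay in $U$ and satisfy $\eta(\Gamma^k(Y)-X)=O(\gamma^k)$ for some $X\in F$. Then the cone $\{tY:t>0,\ Y\in G\}$ has measure zero.
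\end{lemma}

\begin{proof}
Put $A=\DG(Z)$. Let $g$ be the distance from $\gamma$ to the spectrum of $A$, and let $P$ be the spectral projector for the eigenvalues below $\gamma$. For a sequence in $\cH$ write $\|D\|=\sup_k\gamma^{-k}\eta(D_k)$.

Take two pairs $(Y,X)$ and $(\tilde Y,\tilde X)$ as in the definition of $G$. Suppose that their errors $E_k=\Gamma^k(Y)-X$ and $\tilde E_k=\Gamma^k(\tilde Y)-\tilde X$ satisfy $\|E\|,\|\tilde E\|\le N$. We have $E_{k+1}=\int_0^1\DG(X+tE_k)E_k\,dt$, and likewise for $\tilde E_k$. Since $\DG$ is Lipschitz near $Z$, for small $U$ the difference $D_k=E_k-\tilde E_k$ satisfies
\[
D_{k+1}=AD_k+R_k,\qquad \eta(R_k)\le\tfrac g4\eta(D_k)+CN\gamma^k\eta(X-\tilde X).
\]
Because $\|D\|$ is finite,
\[
D_k=A^kPD_0+\sum_{j<k}A^{k-1-j}PR_j-\sum_{j\ge k}A^{k-1-j}(I-P)R_j ,
\]
where negative powers are taken on the range of $I-P$. Summing the geometric series gives $\|D\|\le\eta(PD_0)+2\|R\|/g$. Hence $\|D\|\le2\eta(PD_0)+CN\eta(X-\tilde X)$.

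So for each integer $N$ the point $Y=X+E_0$ is a Lipschitz function of $(X,PE_0)$. This pair lies in a semialgebraic set of dimension $\dim F+m-q<m$. Thus $G$ is null. Finally, if $Y\in G$, $t>0$, and $tY\in U$, then $tY\in G$, because $\Gamma(tY)=\Gamma(Y)$. The cone is therefore covered by the rational multiples of $G$.
\end{proof}

To pass from a neighborhood to all starts we need positive data. Let $\mathbb S$ be the unit sphere of $\cH$. Let $\Omega\subset\mathbb S$ be the open set of separated noncollinear configurations, which has full measure if $n\ge3$ and $p\ge2$. Define $\Phi:\Omega\to\mathbb S$ by $\Phi(Y)=\Gamma(Y)/\eta(\Gamma(Y))$.

\begin{lemma}\label{l:inj}
Under the assumptions of Theorem \ref{t:ae}, $\Phi$ is an injective local diffeomorphism. Almost every orbit of $\Phi$ stays in $\Omega$. The starts whose limit is neither collinear nor separated form a null set.
\end{lemma}

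\begin{proof}
We use an elementary fact about parallel redrawings, compare Whiteley (1996).
\begin{quote}
$(*)$ If $X\in\cH$ is not collinear, and $Y\in\cH$ is such that $y_i-y_j$ is a multiple of $x_i-x_j$ whenever $x_i\ne x_j$, then $Y$ is a multiple of $X$.
\end{quote}
To see this, let $x_1,x_2,x_3$ be affinely independent. The multipliers on the sides of this triangle are equal. After subtracting a multiple of $X$ and translating, we have $y_1=y_2=y_3=0$. Any $y_i$ is then a multiple of two linearly independent vectors among $x_i-x_1$, $x_i-x_2$, $x_i-x_3$. So it is zero.

Suppose $\Phi(X)=\Phi(Y)$, say $\Gamma(X)=t\Gamma(Y)$ with $t\ge1$. Then $\rho(Y)\ge\ip{\Gamma(X)}Y=t\rho(Y)$. This forces $u_\alpha(X)=u_\alpha(Y)$ for all $\alpha$, and $(*)$ gives $X=Y$. By \eqref{e:der} and $(*)$, for $Y\in\Omega$ the kernel of $\DG(Y)$ is spanned by $Y$. The Jacobian of $\Phi$ is therefore
\begin{equation}\label{e:jac}
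\frac{\rho(Y)}{\eta(\Gamma(Y))^m}\det\bigl(\DG(Y)|_{Y^\perp}\bigr)>0 ,
\end{equation}
where the first factor comes from the radial projection. In particular, preimages of null sets under $\Phi$ are null, and almost every orbit stays in $\Omega$.

Let $\mathcal B$ be the Borel set of starts in $\mathbb S$ whose orbit stays in $\Omega$ and whose limit $X$ is neither collinear nor separated. Consider \eqref{e:der} at $X^{(k)}$ for such a start. The sum of the terms with $L_\alpha X\ne0$ converges, and by $(*)$ its limit has a one-dimensional kernel. The other terms are positive semidefinite. So the $m-1$ positive eigenvalues of $\DG(X^{(k)})$ are bounded away from zero. Because $p\ge2$, the trace of each colliding term tends to infinity.

It follows that \eqref{e:jac} tends to infinity along the orbit. Hence the Jacobian of $\Phi^k$ tends to infinity at every point of $\mathcal B$. By injectivity its integral over $\mathcal B$ is at most the volume of $\mathbb S$. Fatou's lemma shows that $\mathcal B$ is null.
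\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ae}]
Part 1 is in Lemma \ref{l:inj}. For part 2, note that a separated limit is a fixed point, by continuity. For each positive rational $\gamma\ne1$ consider the separated fixed points $Z$ at which $\gamma$ is not an eigenvalue, and for which one of the following holds.
\begin{enumerate}
\item $\gamma>1$ and $\DG(Z)$ has an eigenvalue larger than $\gamma$. In Lemma \ref{l:thin} we take $F=\{Z\}$.
\item $\gamma<1$ and $\kappa(Z)>\gamma$. In Lemma \ref{l:thin} we take for $F$ all fixed points in $U$, with $U$ so small that $\dim F=\nu(Z)$.
\end{enumerate}
In both cases $\dim F<q$. For each $\gamma$, countably many of the balls $U$ cover all these $Z$. This gives countably many null cones, and by Lemma \ref{l:inj} almost no sequence ever enters one of them. A sequence with a separated limit $X$ does enter one of them if $\DG(X)$ has an eigenvalue above one, and also if $\lambda<\kappa(X)\le1$. So for almost every start with a separated limit, all eigenvalues are at most one and $\lambda\ge\kappa(X)$.

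If $\kappa(X)=1$ we are done. Otherwise the multiplicity of the eigenvalue one is at most $\nu(X)$. By Lemma \ref{l:fix} it equals $\nu(X)$, and $\lambda<1$. Now $\kappa(X)$ is the largest eigenvalue below one, so Theorem \ref{t:every} gives $\lambda\le\kappa(X)$.
\end{proof}

The theorem turns the eigenvalue condition into a necessary and sufficient one. For almost every start with a separated limit, the error decays geometrically if and only if the multiplicity of the eigenvalue one equals the local dimension of the set of fixed points.

Near a nondegenerate fixed point $X$ positivity is not needed. By Lemma \ref{l:fix} the nearby fixed points are the rotations of $X$, and they all have the same spectrum. The Hessian is positive definite on $\cR(X)^\perp$, so $X$ is a local minimizer. By \eqref{e:len} with $\sigma_*=\sigma(X)$, and the continuity of $\Gamma$ at $X$, sequences started close enough to $X$ stay in any given ball around it. They converge to rotations of $X$, with $\lambda\le\kappa(X)$. If $\kappa(X)>0$, then Lemma \ref{l:thin} with $\gamma$ just below $\kappa(X)$ gives equality for almost all of them.

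\subsection{The Fastest Rate}

De Leeuw (1988) points out that the rate of SMACOF tends to be close to one. We determine how small it can be.

\begin{theorem}\label{t:bound}\leavevmode
\begin{enumerate}
\item For any data, let $X$ be a separated fixed point of rank $r\ge2$ that is isolated up to rotation. Then
\[
\kappa(X)\ge\frac r{r+2}.
\]
\item For every $p\ge2$ and every $t$ with $p/(p+2)<t<1$ there are positive data with a nondegenerate fixed point $X$ of rank $p$ such that $\kappa(X)=t$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
Rotate $X$ to the form $[X_1\mid0]$, where $X_1$ has $r$ columns, and regard the $u_\alpha=u_\alpha(X)$ as vectors in $\mathbb R^r$. The fixed point equation gives
\[
\Sigma:=X_1'VX_1=X_1'B(X)X_1=\sum_\alpha|L_\alpha X|\,u_\alpha u_\alpha' .
\]
Consider the space $\mathcal A$ of the $Y=[X_1S\mid0]$ with $S\in\mathbb R^{r\times r}$. Here $\eta^2(Y)=\tr S'\Sigma S=\sum|L_\alpha X||S'u_\alpha|^2$. So \eqref{e:der} gives
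\begin{equation}\label{e:aff}
\ip Y{(I-\DG(X))Y}=\sum_\alpha|L_\alpha X|\,(u_\alpha'Su_\alpha)^2 .
\end{equation}
For a unit vector $u$, the functional $Y\mapsto u'Su$ on $\mathcal A$ has squared norm $u'\Sigma^{-1}u$. The trace of the form \eqref{e:aff} on $\mathcal A$ is therefore
\[
\sum_\alpha|L_\alpha X|\,u_\alpha'\Sigma^{-1}u_\alpha=\tr\Sigma^{-1}\Sigma=r .
\]
The direction $X$ contributes one to this trace. The directions with antisymmetric $S$ are orthogonal to $X$ and contribute zero. The orthogonal complement of both in $\mathcal A$ has dimension $\frac12(r-1)(r+2)$ and carries the trace $r-1$. It thus contains a unit vector $Y$ with $\ip Y{\DG(X)Y}\ge1-2/(r+2)$.

This $Y$ is orthogonal to all of $\cR(X)$, on which $\DG(X)$ is the identity. So the Rayleigh quotient is at least $r/(r+2)$ on a space of dimension $\dim\cR(X)+1=\nu(X)+1$. The Courant--Fischer theorem finishes the proof.
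\end{proof}

\begin{proof}[Proof of part 2]
Put $\kappa_p=p/(p+2)$. We first attain $\kappa_p$ with a continuum of points, then discretize, and finally move the rate upward.

\emph{Step 1: two kernels.} Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^p$. For a continuous kernel $a\ge0$ that depends only on $x'y$, put
\[
a[Y]=\frac12\iint a(x,y)|Y(x)-Y(y)|^2\,d\mu(x)\,d\mu(y),\qquad Y\in L^2(\mu;\mathbb R^p).
\]
Spherical harmonics diagonalize this form. Write $a_j$ for its eigenvalue in degree $j$. We scale kernels so that $a_1=1$, which means that
\begin{equation}\label{e:norm}
\int a(x,y)(x-y)\,d\mu(y)=x .
\end{equation}
Let $b(x,y)$ be proportional to $(1+x'y)^N$, with $N=(p-1)(p-2)/6$. This exponent is chosen so that
\begin{equation}\label{e:N}
\frac{p+1}{2(N+p)}=\frac3{p+2}.
\end{equation}
The formulas of Funk--Hecke and Rodrigues give
\[
b_j=\frac{1-g_j}{1-g_1},\qquad g_j=\prod_{i=0}^{j-1}\frac{N-i}{N+p-1+i}.
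\]
Since $|g_j|$ is nonincreasing, the $b_j$ are bounded. Put $\tau_i=g_i(N+p-1)/(N+p-1+i)$ and $\ell_j=j(j+p-2)/(p-1)$. Telescoping gives
\[
b_j=\sum_{i=0}^{j-1}\frac{p-1+2i}{p-1}\,\tau_i,\qquad \ell_j=\sum_{i=0}^{j-1}\frac{p-1+2i}{p-1}.
\]
Here $\tau_0=1$, and $|\tau_i|\le\tau_1=N/(N+p)$ for $i\ge1$. So for $j\ge2$ the weighted average $b_j/\ell_j$ is at most $b_2/\ell_2$. By \eqref{e:N} this equals $(p-1)/(p+2)$, which is less than $\kappa_p$.

Let $w$ be a scaled heat kernel of the sphere. It is continuous and strictly positive, and $w_j=(1-e^{-s\ell_j})/(1-e^{-s})$ for a parameter $s>0$. These numbers increase with $j$, and $w_j\to\ell_j$ as $s\to0$. Since the $b_j$ are bounded and $\ell_j\to\infty$, we can fix $s$ so that
\begin{equation}\label{e:high}
b_j\le\kappa_pw_j\qquad\text{for all }j\ge2 .
\end{equation}

\emph{Step 2: the continuous derivative.} With $u=(x-y)/|x-y|$ define
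\[
(HY)(x)=\int b(x,y)(I-uu')(Y(x)-Y(y))\,d\mu(y).
\]
This operator is self-adjoint on $L^2$, and its quadratic form satisfies $h[Y]\le b[Y]$. To compute $H$ on linear fields, fix $x$ and consider the cubic form
\[
T(z)=\int b(x,y)|x-y|(u'z)^3\,d\mu(y).
\]
It is invariant under the orthogonal maps that fix $x$, so $T(z)=c_1(x'z)^3+c_2(x'z)|z|^2$. Taking the Laplacian in $z$ and using \eqref{e:norm} gives $c_1+c_2(p+2)/3=1$.

Next put $v=(x'u)^2=\frac14|x-y|^2$. Under the probability measure proportional to $b(x,y)\,d\mu(y)$, the variable $v$ has the beta distribution with parameters $\frac{p-1}2$ and $N+\frac{p-1}2$. By \eqref{e:norm} we have $2\int bv\,d\mu=1$. So \eqref{e:N} gives
\[
c_1+c_2=T(x)=\frac{\int bv^2\,d\mu}{\int bv\,d\mu}=\frac{p+1}{2(N+p)}=\frac3{p+2}.
\]
Thus $c_1=0$ and $c_2=3/(p+2)$. By polarization, for $Y(x)=Sx$,
\[
(HY)(x)=Sx-\frac{(S+S'+(\tr S)I)x}{p+2}.
\]
The linear fields are therefore invariant under $H$. The eigenvalue is one for antisymmetric $S$, zero for $S=I$, and $\kappa_p$ for symmetric $S$ with trace zero. On the harmonics of degree at least two we use $h\le b$ and \eqref{e:high}. We conclude that
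\begin{equation}\label{e:cont}
h[Y]\le\kappa_pw[Y],\qquad w[Y]\ge\|Y\|_{L^2}^2,
\end{equation}
for all $Y$ of mean zero that are orthogonal to the fields $Ax$ with $A'=-A$.

\emph{Step 3: discretization.} Partition the sphere into cells of measures $\mu_i>0$ and diameters at most $\epsilon$, and choose a point $x_i$ in each cell. All estimates in this step are uniform as $\epsilon\to0$. Put
\[
b_{ij}=\mu_i\mu_j(b(x_i,x_j)+\epsilon),\qquad B=\sum_{i<j}b_{ij}A_{ij},\qquad \tilde V=\sum_{i<j}\mu_i\mu_jw(x_i,x_j)A_{ij}.
\]
Let $Z$ have rows $x_i-\sum_j\mu_jx_j$. By \eqref{e:norm}, row $i$ of $R=(B-\tilde V)Z$ is $o(\mu_i)$. With $D=\operatorname{diag}(\mu_i)$ we have $Z'DZ\to I/p$, so row $i$ of $G=DZ(Z'DZ)^{-1}$ is $O(\mu_i)$. Define
\[
V=\tilde V+RG'+GR'-G(Z'R)G' .
\]
The matrix $Z'R$ is symmetric, $G'Z=I$, and the columns of $R$ and $G$ sum to zero. So $V$ is symmetric with zero row sums, and $VZ=BZ$. For $i\ne j$ the numbers $w_{ij}=-V_{ij}=\mu_i\mu_j(w(x_i,x_j)+o(1))$ are positive. Take them as weights, and put $\delta_{ij}=b_{ij}|x_i-x_j|/w_{ij}$. The centered version $X$ of $Z$ then has $B(X)=B$. It is a separated fixed point of rank $p$.

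Identify $Y\in\cH$ with the step function that has the value $y_i$ on cell $i$, minus its mean. Then
\[
\eta^2(Y)=w[Y]+o(\|Y\|_{L^2}^2),\qquad \ip Y{\DG(X)Y}=h[Y]+o(\|Y\|_{L^2}^2).
\]
Indeed, the discrete kernels are bounded and converge uniformly away from the diagonal. So the integral over $y$ of the norm of their error tends to zero uniformly in $x$. The two estimates then follow from $|Y(x)-Y(y)|^2\le2|Y(x)|^2+2|Y(y)|^2$.

By \eqref{e:cont}, the Rayleigh quotient of $\DG(X)$ is at most $\kappa_p+o(1)$ on a subspace of codimension at most $\frac12p(p-1)$. Rotations already supply $\frac12p(p-1)$ unit eigenvalues. Hence for small $\epsilon$ the fixed point $X$ is nondegenerate and $\kappa(X)<t$.

\emph{Step 4: larger rates.} For $s\ge0$ add $s(A_{12}+A_{13})$ to both $V$ and $B$. This defines new positive data for which $X$ is still a fixed point. The Hessian form of stress becomes
\[
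q_s(Y)=q_0(Y)+s\sum_{j=2,3}\bigl(u_{1j}(X)'(y_1-y_j)\bigr)^2 .
\]
It is positive semidefinite with kernel $\cR(X)$, so $X$ remains nondegenerate. The number $\kappa(X)$ is continuous in $s$. Moreover $1-\kappa(X)$ is the minimum of $q_s(Y)/\dist_s(Y,\cR(X))^2$ over $Y\notin\cR(X)$, with the distance taken in the new norm.

The points $x_1,x_2,x_3$ lie on a sphere, so they are not collinear. Choose a $Y$ that to first order preserves $d_{12}$ and $d_{13}$ and changes $d_{23}$. Then $q_s(Y)=q_0(Y)$, while $\dist_s(Y,\cR(X))^2\ge cs$. Thus $\kappa(X)\to1$ as $s\to\infty$, and it passes through $t$.
\end{proof}

\section{Modified SMACOF}

Let $\Pi(X)=XL$, where $L$ is an orthogonal matrix of eigenvectors of $X'X$, ordered by eigenvalue. The algorithm mSMACOF of De Leeuw (2024) applies $\Pi$ after each Guttman transform. He shows that its iterates are $\Pi(X^{(k)})$. If the singular values of the limit are distinct, we choose the signs of the columns so that $\Pi$ is smooth near the limit. If they are tied, there is in general no continuous choice. We then allow any semialgebraic rule for signs and ties with $\Pi(ZK)=\Pi(Z)$ for orthogonal $K$.

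\begin{theorem}\label{t:mod}
Let a SMACOF sequence have limit $X$ and rate $0<\lambda<1$.
\begin{enumerate}
\item If the singular values of $X$ are distinct, then $\Pi(X^{(k)})=\Pi(X)+\lambda^k\tilde Y+o(\lambda^k)$ with $\tilde Y\ne0$.
\item If the data are positive and $X$ is separated and not collinear, then $\Pi(X^{(k)})$ converges, whatever the singular values of $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The matrix $(X^{(k)})'VX^{(k+1)}=(X^{(k)})'B(X^{(k)})X^{(k)}$ is symmetric. Inserting the expansion of Theorem \ref{t:every}, we see that $Y'VX+\lambda X'VY$ is symmetric. As $\lambda\ne1$, so is $X'VY$. This says that $Y\perp\cR(X)$. Now $\tilde Y=\mathcal D\Pi(X)[Y]$ has the form $(Y+XA)L$ with $A$ antisymmetric. So it is not zero.

2. By Lemma \ref{l:inj}, $\Phi$ is an analytic diffeomorphism near its fixed point $X/\eta(X)$. Its derivative there is the positive definite operator $\DG(X)|_{X^\perp}$. We use two classical theorems.

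First, an orbit that converges geometrically eventually lies in the strong stable manifold. This manifold is analytic and is tangent to the eigenspaces for the eigenvalues $\mu_1,\dots,\mu_q$ in $(0,1)$, see Shub (1987) and Cabr\'e, Fontich, and de la Llave (2003). Second, by the Poincar\'e--Dulac theorem (Arnold (1988), chapter 5), the manifold has analytic coordinates in which $\Phi$ sends $y_i$ to $\mu_iy_i$ plus a finite combination of monomials $\prod y_j^{n_j}$ with $\sum n_j\ge2$ and $\prod\mu_j^{n_j}=\mu_i$.

These monomials involve only variables with $\mu_j>\mu_i$. By induction, the coordinates of the orbit are $\mu_i^kP_i(k)$ for polynomials $P_i$. So for large $k$ we have $X^{(k+1)}=\Psi(k)$, where $\Psi(t)$ is a function of the $\mu_i^tP_i(t)$ that is analytic near the origin. For large real $t$ the bounded curve $\Pi(\Psi(t))$ is then definable in the real field with restricted analytic functions and exponentiation. This structure is o-minimal (van den Dries and Miller (1994)). Each coordinate of the curve is therefore eventually monotone, and it converges.
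\end{proof}

\section{Examples}

All examples have $p=2$. A superscript $+$ denotes the value after one iteration.

\subsection{Triangle}\label{s:tri}

Take three points with unit weights, $\delta_{12}=\delta_{23}=1$, and $0<\delta_{13}=\delta<2$. An isosceles triangle with apex $x_2$ stays isosceles, and its base angle obeys
\[
\tan\phi^+=\frac{3\sin\phi}{\delta+\cos\phi}.
\]
At the solution $\cos\phi=\delta/2$ this map has derivative $(2+\delta^2)/6$. By the trace computation in Theorem \ref{t:bound}, the other nontrivial eigenvalue is $(4-\delta^2)/6$. For $\delta=1$ we get $\kappa=\frac12$, so in the plane the lower bound is attained with unit weights. For $\delta<1$, isosceles starts near the solution have $\lambda<\frac12<\kappa$. The exceptional set in Theorem \ref{t:ae} is therefore needed.

De Leeuw (2024) reports $\kappa=0.5385$ for the Ekman color data. That is close to the fastest rate any nondegenerate solution of rank two can have.

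\subsection{Collision}\label{s:coll}

Take four points with unit weights, $\delta_{12}=2$, $\delta_{13}=\delta_{24}=\delta_{34}=1$, and $\delta_{14}=\delta_{23}=0$. Start at $(-a,-h)$, $(a,-h)$, $(-b,h)$, $(b,h)$, with $a>b>0$ and $h>0$. If $\phi$ is the angle of the vector $(a-b,2h)$, then
\[
a^+=\frac{2+\cos\phi}4,\quad b^+=\frac{1-\cos\phi}4,\quad h^+=\frac{\sin\phi}4,\quad \tan\phi^+=\frac{2\sin\phi}{1+2\cos\phi}.
\]
So $\phi\to0$ and $\lambda=\frac23$. All iterates are separated, but the limit has $a=\frac34$ and $x_3=x_4=0$. The Guttman transform of the limit has $x_4=(-\frac14,0)$. Thus the limit is not a fixed point, and no argument that differentiates $\Gamma$ at the limit can give Theorem \ref{t:every}.

\subsection{Six Points}

Let $w_{12}=4$ and let all other weights be one. Let $\delta_{12}=3$, $\delta_{13}=\delta_{14}=\delta_{23}=\delta_{24}=12\sqrt2$, $\delta_{35}=\delta_{46}=6$, and $\delta_{56}=30$, and let the other dissimilarities be zero. Start at $(a,0)$, $(-a,0)$, $(0,b)$, $(0,-b)$, $(0,6)$, $(0,-6)$, with $a>0$ and $0<b<6$. The last two points do not move. If $\pi/4+\psi$ is the angle of $(a,b)$, then
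\[
a^+=1+2\cos\psi-2\sin\psi,\quad b^+=4\cos\psi+4\sin\psi-1,\quad \psi^+=\psi-\tfrac12\psi^2+O(\psi^3).
\]
For small $\psi_0>0$ we get $\psi_k\sim2/k$. So the order $1/k$ in Theorem \ref{t:every} is attained.

\subsection{Square}

Let $X$ be the square with vertices $(\pm1,\pm1)$, and let $\delta_{ij}=d_{ij}(X)$. Give weight one to the sides and weight $0<w<1$ to the diagonals. By symmetry $\Gamma$ preserves parallelograms. Up to scale and rotation, those near $X$ are $X(I+\xi S_1+\zeta S_2)$, with
\[
S_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad S_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
By \eqref{e:aff}, $XS_1$ and $XS_2$ are eigenvectors, with eigenvalues $\lambda_1=1/(1+w)$ and $\lambda_2=w/(1+w)$. Rectangles ($\xi=0$) and rhombi ($\zeta=0$) are also preserved. Hence $\xi^+=\xi(\lambda_1+O(|\xi|+|\zeta|))$ and $\zeta^+=\zeta(\lambda_2+O(|\xi|+|\zeta|))$. For small nonzero $\xi_0$ and $\zeta_0$, both $\xi_k/\lambda_1^k$ and $\zeta_k/\lambda_2^k$ therefore have nonzero limits, and SMACOF has rate $\lambda_1$.

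The principal axes are the eigenvectors of $\xi_kS_1+\zeta_kS_2$. Their angle with the limiting axes has exact order $|\zeta_k/\xi_k|$, which is $w^k$. So mSMACOF has rate $w$ whenever $w>\lambda_1$. As $w\to1$, the rate of SMACOF tends to $\frac12$ and the rate of mSMACOF tends to one.

\section{Conclusion}

Every SMACOF sequence has an exact rate, and neither rotation nor differentiability is needed to define it. For positive data and almost every start with a noncollinear limit the rate is $\kappa(X)$. If that limit has rank $p$ and is isolated up to rotation, the rate is at least $p/(p+2)$. Rotation to principal components is best done once, at the end, because with tied singular values the rotated iterates can be much slower.

Some cases remain open. Theorem \ref{t:ae} does not cover zero weights or dissimilarities, and it says nothing about collinear limits with coincident points. Theorem \ref{t:mod} does not treat sublinear sequences. The examples that show sharpness in Theorem \ref{t:bound} use unequal weights, and we do not know the best constant for unit weights when $p\ge3$.

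\section*{References}
\addcontentsline{toc}{section}{References}
\small

Absil, P.-A., R. Mahony, and B. Andrews. 2005. ``Convergence of the Iterates of Descent Methods for Analytic Cost Functions.'' \emph{SIAM Journal on Optimization} 16: 531--547.

Arnold, V. I. 1988. \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}. 2nd ed. Springer.

B\'egout, P., J. Bolte, T. Mariotti, and F. Silva. 2026. ``Gradient Extremals, Talwegs, Valleys, and Directional Alignment for Generic Gradient Descent.'' arXiv:2604.11213.

Bochnak, J., M. Coste, and M.-F. Roy. 1998. \emph{Real Algebraic Geometry}. Springer.

Cabr\'e, X., E. Fontich, and R. de la Llave. 2003. ``The Parameterization Method for Invariant Manifolds I.'' \emph{Indiana University Mathematics Journal} 52: 283--328.

Choi, B., and P.-K. Hung. 2024. ``Thom's Gradient Conjecture for Nonlinear Evolution Equations.'' arXiv:2405.17510.

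De Leeuw, J. 1977. ``Applications of Convex Analysis to Multidimensional Scaling.'' In \emph{Recent Developments in Statistics}, 133--145. North-Holland.

De Leeuw, J. 1984. ``Differentiability of Kruskal's Stress at a Local Minimum.'' \emph{Psychometrika} 49: 111--113.

De Leeuw, J. 1988. ``Convergence of the Majorization Method for Multidimensional Scaling.'' \emph{Journal of Classification} 5: 163--180.

De Leeuw, J. 2024. ``Convergence of SMACOF.'' arXiv:2407.12945.

Guttman, L. 1968. ``A General Nonmetric Technique for Finding the Smallest Coordinate Space for a Configuration of Points.'' \emph{Psychometrika} 33: 469--506.

Khamaru, K., and M. J. Wainwright. 2018. ``Convergence Guarantees for a Class of Non-convex and Non-smooth Optimization Problems.'' arXiv:1804.09629.

Kruskal, J. B. 1964. ``Multidimensional Scaling by Optimizing Goodness of Fit to a Nonmetric Hypothesis.'' \emph{Psychometrika} 29: 1--27.

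Kurdyka, K. 1998. ``On Gradients of Functions Definable in O-minimal Structures.'' \emph{Annales de l'Institut Fourier} 48: 769--783.

Le Thi, H. A., V. N. Huynh, and T. Pham Dinh. 2018. ``Convergence Analysis of Difference-of-Convex Algorithm with Subanalytic Data.'' \emph{Journal of Optimization Theory and Applications} 179: 103--126.

Lee, J. D., I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. 2019. ``First-Order Methods Almost Always Avoid Strict Saddle Points.'' \emph{Mathematical Programming} 176: 311--337.

Pituk, M. 2002. ``More on Poincar\'e's and Perron's Theorems for Difference Equations.'' \emph{Journal of Difference Equations and Applications} 8: 201--216.

Ram, N., and S. Sabach. 2024. ``A Globally Convergent Inertial First-Order Optimization Method for Multidimensional Scaling.'' \emph{Journal of Optimization Theory and Applications} 202.

Shub, M. 1987. \emph{Global Stability of Dynamical Systems}. Springer.

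Stewart, G. W. 1989. ``On Scaled Projections and Pseudoinverses.'' \emph{Linear Algebra and Its Applications} 112: 189--193.

Todd, M. J. 1990. ``A Dantzig-Wolfe-Like Variant of Karmarkar's Interior-Point Linear Programming Algorithm.'' \emph{Operations Research} 38: 1006--1018.

van den Dries, L., and C. Miller. 1994. ``On the Real Exponential Field with Restricted Analytic Functions.'' \emph{Israel Journal of Mathematics} 85: 19--56.

Whiteley, W. 1996. ``Some Matroids from Discrete Applied Geometry.'' \emph{Contemporary Mathematics} 197: 171--311.

\end{document}
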